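# Optimization on real varieties after a generic tilt

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to minimize a function over a singular variety is to parametrize the variety by a smooth manifold, called a lift. Levin showed that lifts create false stationary points and false local minima, and asked which varieties have good lifts and how to construct them. We study these questions for an arbitrary $C^2$ cost plus a generic linear term, which we call a tilt.

We prove that every real variety that is locally analytically isomorphic to a symmetric cone has a canonical resolution with the following property: after almost every tilt, the second order critical points on the resolution are exactly the preimages of the local minima on the variety. The same holds for explicit lifts of the Tucker, tensor train and all other tree formats. For the CP format it holds at points with no zero term, provided two of the mode sizes are at least the rank. We also characterize this property for analytic lifts of closed semialgebraic sets.

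Some varieties have no smooth lift with this property. Nevertheless, every closed semialgebraic set with empty interior is a limit of smooth manifolds, independent of the cost, whose second order critical points accumulate exactly at its local minima after almost every tilt.

Our results are qualitative, and they concern the tilted cost.

# Chapter 1. Lifts and generic costs: background, goals, and obstacles

## 1.1 Introduction

Suppose we must minimize a cost $f$ over the tensors of bounded Tucker rank, or over some other real variety $\mathcal V\subset\mathbb R^N$. To use smooth algorithms, we choose a manifold $\mathcal M$ and a surjection $\varphi\colon\mathcal M\to\mathcal V$, and we minimize $f\circ\varphi$. Such algorithms find second order critical points on $\mathcal M$. We would like these points to map to local minima on $\mathcal V$.

For worst-case costs they need not. Levin [10] showed that no lift preserves first order critical points if some tangent cone of $\mathcal V$ is not a linear space. For three lifts of the bounded-rank matrices, he showed that second order critical points map to stationary points, but that local minima can map to saddles. Levin, Kileel and Boumal [12] characterized the lifts that preserve local minima or stationarity for all costs. They found that the usual tensor factorizations can send second order critical points to points that are not even stationary. On the bounded-rank matrices themselves, verifying second order optimality is NP-hard [16].

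The open questions in [10, Chap. 4] ask for a class of varieties with good lifts, for a systematic construction, and for an analysis of the compactification obtained by eliminating linear variables. We address these questions for the tilted costs $f(x)+\langle a,x\rangle$, with $a$ outside a null set. The tilt can be arbitrarily small. For the cost $\frac12\|x-b\|^2$, it amounts to taking generic data $b$.

Our main tool is Thm. 2.1: after a generic tilt, a second order critical point cannot lie over a given submanifold if the lift can leave that submanifold to first order. We obtain the following results.

- Every variety that is locally analytically a symmetric cone has a canonical lift whose second order critical points generically match its local minima (Thm. 2.6).
- The same holds for explicit lifts of all tree tensor formats (Thm. 2.7). It holds for the CP factorization at points with no zero term, when two mode sizes are at least the rank (Thm. 2.10).
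- For matrices, a suitable lift generically matches first order critical points too (Prop. 2.8).
- An analytic lift of a closed semialgebraic set generically matches local minima if and only if it passes a test involving only least-squares costs (Thm. 2.4).
- Some varieties have no such lift (Prop. 1.4). An asymptotic version exists for every closed semialgebraic set with empty interior (Thm. 3.1).

Several ingredients come from earlier work. Generic functions on a singular set are the subject of stratified Morse theory [7] and, in optimization, of [5]. Those works do not treat the critical points that a parametrization adds. Generic best approximations on complex varieties are smooth points, while on real varieties they need not be [15]. Generic costs were used in [3] to analyze the Burer–Monteiro lift of semidefinite programs. The use of mixed second derivatives in Eq. (1.2) goes back to analyses of matrix factorizations such as [8]. Our blow-up construction follows the idea of MacPherson and Procesi [13]. The lifts in Sec. 2.3 are of the type studied in [9] for matrices and in [6] for the Tucker and tensor train formats.

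The rest of this chapter fixes notation and gives two examples that limit what can be proved. Chap. 2 treats exact lifts and Chap. 3 treats approximate ones.

## 1.2 Preliminaries

Manifolds are second countable and may have components of different dimensions. Submanifolds are embedded. We use standard facts about analytic and semialgebraic sets from [1, 2].

### 1.2.1 Lifts and optimality conditions

A *lift* of $\mathcal V\subset\mathbb R^N$ is a real-analytic map $\varphi\colon\mathcal M\to\mathbb R^N$ with image $\mathcal V$. A *cost* is a $C^2$ function $f\colon\mathbb R^N\to\mathbb R$.

A point $y\in\mathcal M$ is *1-critical* for $g=f\circ\varphi$ if $Dg(y)=0$. It is *2-critical* if also $D^2g(y)\succeq0$. A point $x\in\mathcal V$ is *1-critical* for $f$ if $\langle\nabla f(x),v\rangle\ge0$ for all $v$ in the tangent cone $T_x\mathcal V$.

In a chart, with $x=\varphi(y)$ and $w=\nabla f(x)$, we have

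$$D^2g(y)[u,v]=\nabla^2f(x)[D\varphi(y)u,D\varphi(y)v]+\langle w,D^2\varphi(y)[u,v]\rangle. \tag{1.1}$$

Suppose $y$ is 2-critical and $v$ is the velocity at $y$ of a smooth curve along which $\varphi$ is constant. Then $D\varphi(y)v=0$ and $D^2g(y)[v,v]=0$. Since the Hessian is positive semidefinite, $v$ lies in its kernel. Hence

$$\langle w,D^2\varphi(y)[u,v]\rangle=0\quad\text{for all }u. \tag{1.2}$$

### 1.2.2 Tilts

For $a\in\mathbb R^N$, write $f_a(x)=f(x)+\langle a,x\rangle$ and $g_a=f_a\circ\varphi$.

**Definition 1.** A lift has the *Generic Matching Property (GMP)* if the following holds for every cost $f$ and almost every $a$: a point $y\in\mathcal M$ is 2-critical for $g_a$ if and only if $\varphi(y)$ is a local minimum of $f_a$ on $\mathcal V$.

The exceptional set may depend on $f$. The "if" direction always holds, because preimages of local minima are local minima. Thus GMP also excludes false local minima on the lift for almost every tilt.

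Call a subset of $\mathbb R^N\times\mathbb R^N$ *negligible* if its $N$-dimensional Hausdorff measure is zero. The normal bundle $NS=\{(x,w):x\in S,\ w\perp T_xS\}$ of a submanifold $S\subset\mathbb R^N$ has dimension $N$. By Fubini's theorem, a Borel subset of $NS$ is negligible if it meets each normal space $N_xS$ in a null set.

**Lemma 1.1.** *Fix a cost $f$, a negligible set $B$, and a smooth submanifold $S$. For almost every $a$, no pair $(x,\nabla f_a(x))$ lies in $B$, and all critical points of $f_a|_S$ are nondegenerate.*

*Proof.* The map $\Psi(x,w)=w-\nabla f(x)$ is $C^1$, so $\Psi(B)$ is null. This gives the first claim. The degenerate critical points of $f_a|_S$ correspond to the critical points of $\Psi|_{NS}$ with value $a$. Sard's theorem for $C^1$ maps between manifolds of equal dimension gives the second claim. □

### 1.2.3 Pieces

A *piece* is an analytic submanifold $\Sigma\subset\mathcal M$, contained in a chart, such that $\varphi(\Sigma)$ is an analytic submanifold and $\varphi\colon\Sigma\to\varphi(\Sigma)$ is a submersion.

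**Lemma 1.2.** *If $A\subset\mathcal M$ is defined by analytic equations near each of its points, then $A$ is a countable union of pieces.*

*Proof.* The set $A$ is a countable union of connected analytic submanifolds. On each of them, the restriction of $\varphi$ has constant rank outside a proper analytic subset. The constant rank theorem covers the complement of that subset by countably many pieces. The subset has smaller dimension, and we treat it by induction. □

### 1.2.4 Generic stationary points on a semialgebraic set

Let $\mathcal V$ be closed and semialgebraic. Partition it into finitely many semialgebraic analytic submanifolds, called strata. Define

$$P=\{(x,w):x\in\mathcal V,\ \langle w,v\rangle\ge0\text{ for all }v\in T_x\mathcal V\}.$$

The next lemma is a form of the generic identifiability proved in [5]. We include a proof of the version we need.

**Lemma 1.3.** *For all $(x,w)\in\overline P$ outside a negligible set, the following holds. Let $S$ be the stratum of $x$, and let $\pi$ be the nearest-point projection onto $S$, defined near $x$. Then $P$ coincides with $NS$ near $(x,w)$, and for some $c>0$,*

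$$\langle w,z-\pi(z)\rangle\ge c\|z-\pi(z)\|\quad\text{for all }z\in\mathcal V\text{ near }x. \tag{1.3}$$

*Proof.* The set $P$ is the union of the semialgebraic sets $P_S=P\cap NS$. Let $P_S^\circ$ be the interior of $P_S$ in $NS$. Each set $\overline{P_S}\setminus P_S^\circ$ has dimension less than $N$. Removing these sets gives the first claim.

Suppose (1.3) fails for every $c$. Then there are $z_j\to x$ in $\mathcal V\setminus S$ such that the unit vectors along $z_j-\pi(z_j)$ converge to some $e\in N_xS$ with $\langle w,e\rangle\le0$. Put $w'=w-\eta e$, with $\eta>0$ so small that $P$ coincides with $NS$ near $(x,w')$.

The function $h(z)=\langle w',z-\pi(z)\rangle$ vanishes on $S$, is negative at $z_j$ for large $j$, and has gradient $w'$ at $x$. Since $(x,w')\in P$, there are positive numbers $\theta_r$, tending to zero with $r$, such that $h>-\theta_r r$ on $\mathcal V\cap\bar B(x,2r)$. Minimize over this set the $C^1$ function

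$$\psi_r(z)=h(z)+\frac{\theta_r}{r}\max(\|z-x\|-r,0)^2.$$

Its minimum is negative, and it is positive where $\|z-x\|=2r$. A minimizer $z_r$ therefore lies in the open ball and outside $S$. The pairs $(z_r,\nabla\psi_r(z_r))$ belong to $P\setminus NS$ and converge to $(x,w')$, a contradiction. □

If $w=\nabla f_a(x)$, then (1.3) gives $f_a(z)\ge f_a(\pi(z))+\frac c2\|z-\pi(z)\|$ for $z\in\mathcal V$ near $x$. Hence, if $x$ is a strict local minimum on $S$, it is a strict local minimum on $\mathcal V$.

## 1.3 What can still go wrong

### 1.3.1 The tilt cannot be dropped

Parametrize the tensors of order three and rank at most one by $\lambda\,u\otimes v\otimes z$, with unit vectors $u,v,z$. The cost $X\mapsto X_{111}$ lifts to $\lambda u_1v_1z_1$. The point $\lambda=0$, $u=v=z=e_2$ is 2-critical, but its image $X=0$ is not 1-critical. This lift has GMP by Thm. 2.7.

### 1.3.2 Some varieties have no lift with GMP

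**Proposition 1.4.** *Let $\mathcal V=\{x\in\mathbb R^2:x_1^4=x_2^3\}$, and let $\varphi$ be any $C^\infty$ map from a manifold onto $\mathcal V$. Every preimage of the origin is 2-critical for every cost. The origin is 1-critical for $f_a$ only if $a_1=-\partial_1f(0)$.*

*Proof.* At a preimage of the origin, the Taylor series satisfy $\varphi_1^4=\varphi_2^3$. Either both series vanish, or their orders are $3m$ and $4m$ for some $m\ge1$. Thus $D\varphi$ and $D^2\varphi$ vanish there. The second claim holds because $T_0\mathcal V$ is the $x_1$-axis. □

# Chapter 2. Optimizing on exact lifts

We begin by locating the 2-critical points of an arbitrary lift after a generic tilt. We then construct lifts with GMP for a class of varieties, and study the tensor formats in detail.

## 2.1 General results on generic critical points

### 2.1.1 Where 2-critical points can lie

**Theorem 2.1.** *Let $\varphi$ be a lift, $Y\subset\mathcal M$ an analytic submanifold, and $f$ a cost. For almost every $a$, each 2-critical point $y$ of $g_a$ that lies in $Y$ satisfies*

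$$D\varphi(y)[T_yY]=\operatorname{im}D\varphi(y).$$

*Proof.* By Lemma 1.2, it suffices to treat a piece $\Sigma\subset Y$ with image $S$, and to prove $\operatorname{im}D\varphi(y)=T_{\varphi(y)}S$ at the 2-critical points in $\Sigma$. Fix a coordinate vector $u$ of the chart and put $\nu(y)=D\varphi(y)u$. Let $\Sigma'$ be the open subset of $\Sigma$ on which $\nu(y)\notin T_{\varphi(y)}S$. We show that for almost every $a$ it contains no 2-critical point.

For $x\in S$, the fiber $F_x=\Sigma'\cap\varphi^{-1}(x)$ is a submanifold. Consider

$$h\colon F_x\times N_xS\to\mathbb R,\qquad h(y,w)=\langle w,\nu(y)\rangle.$$

Its derivative in $w$ never vanishes. By parametric transversality, zero is a regular value of $h(\cdot,w)$ for almost every $w\in N_xS$. Let $B\subset NS$ consist of the pairs $(x,w)$ for which zero is a critical value. This set is a countable union of compact sets, and it meets each $N_xS$ in a null set. Hence it is negligible.

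Now let $y\in\Sigma'$ be 2-critical for $g_a$, and put $x=\varphi(y)$ and $w=\nabla f_a(x)$. First order criticality gives $w\in N_xS$ and $h(y,w)=0$. For $v\in T_yF_x$, Eq. (1.2) gives

$$D_yh(y,w)[v]=\langle w,D^2\varphi(y)[u,v]\rangle=0.$$

Thus $(x,w)\in B$. Lemma 1.1 excludes this for almost every $a$. □

**Corollary 2.2.** *Let $Z\subset\mathbb R^N$ be an analytic submanifold and $f$ a cost. For almost every $a$, each 2-critical point $y$ with $\varphi(y)\in Z$ satisfies $\operatorname{im}D\varphi(y)\subset T_{\varphi(y)}Z$.*

*Proof.* Apply Thm. 2.1 to the pieces of $\varphi^{-1}(Z)$. □

Call $x\in\mathcal V$ *smooth* if $\mathcal V$ is an analytic submanifold near $x$, and *singular* otherwise. Call $y\in\mathcal M$ *regular* if $x=\varphi(y)$ is smooth and $\operatorname{im}D\varphi(y)=T_x\mathcal V$.

A regular 2-critical point maps to a 2-critical point on the smooth locus. By Lemma 1.1, for almost every $a$ all such points are nondegenerate local minima. Together with Cor. 2.2, this proves the following criterion.

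**Corollary 2.3.** *Suppose there are countably many analytic submanifolds $Z_j$ such that each non-regular $y$ satisfies, for some $j$,*

$$\varphi(y)\in Z_j\quad\text{and}\quad\operatorname{im}D\varphi(y)\not\subset T_{\varphi(y)}Z_j. \tag{2.1}$$

*Then $\varphi$ has GMP. Moreover, for every cost and almost every tilt, all 2-critical points are regular and map to nondegenerate local minima.*

The criterion involves only the first derivative of the lift. One direction transverse to $Z_j$ suffices, however large the tangent cone of $\mathcal V$ is.

### 2.1.2 A characterization

Let $W_j$ be the set of pairs $(\varphi(y),w)$ such that $w\perp\operatorname{im}D\varphi(y)$ and

$$j\|D\varphi(y)v\|^2+\langle w,D^2\varphi(y)[v,v]\rangle\ge0\quad\text{for all }v.$$

Each $W_j$ is a countable union of compact sets. Put $W=\bigcup_{j\ge1}W_j$. By Eq. (1.1), if $y$ is 2-critical for $g_a$, then $(\varphi(y),\nabla f_a(\varphi(y)))\in W$.

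**Theorem 2.4.** *For a lift of a closed semialgebraic set $\mathcal V$, the following are equivalent.*

1. *The lift has GMP.*
2. *For almost every $b$, each 2-critical point of $\frac12\|\varphi(y)-b\|^2$ maps to a 1-critical point of $\frac12\|x-b\|^2$ on $\mathcal V$.*
3. *The set $W\setminus P$ is negligible.*

*Proof.* To see that (1) implies (2), take $f(x)=\frac12\|x\|^2$.

Suppose (3) fails. By Lemma 1.2, $W$ is covered by countably many normal bundles. Hence $W\setminus P$ has positive measure in some $NS$. Let $O\subset NS$ be a neighborhood of the zero section on which $(x,w)\mapsto x-w$ is a diffeomorphism onto its image. For some $j$, the pairs $(x,w)\in(W_j\setminus P)\cap NS$ with $(x,w/j)\in O$ have positive measure. The corresponding points $b=x-w/j$ also have positive measure, and each of them violates (2). Thus (2) implies (3).

Assume (3) and fix $f$. For each stratum $S$, cover $\varphi^{-1}(S)$ by pieces. If a piece has an image of dimension less than $\dim S$, then the part of $NS$ over that image is negligible. Choose $a$ so that Lemma 1.1 applies to all these sets, to $W\setminus P$, to the exceptional set of Lemma 1.3, and to all strata.

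Let $y$ be 2-critical, let $x=\varphi(y)\in S$, and let $w=\nabla f_a(x)$. Then $(x,w)\in P\cap NS$. By the choice of $a$, a piece through $y$ maps submersively onto an open subset of $S$. Hence $x$ is 2-critical on $S$. It is nondegenerate, so it is a strict local minimum on $S$. By Lemma 1.3, it is a local minimum on $\mathcal V$. □

In particular, such a lift has GMP if it maps 2-critical points to 1-critical points for all costs. This covers the three matrix lifts of [10]. Their false local minima therefore disappear after almost every tilt.

### 2.1.3 Convergence

Call $f$ *superlinear* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. If moreover $\varphi$ is proper, then every $g_a$ has compact sublevel sets. Under GMP and for almost every tilt, a descent method that accumulates only at 2-critical points, as in [11, Sec. 3], then accumulates only over local minima on $\mathcal V$. There is also a first order version.

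**Corollary 2.5.** *Let $\varphi$ be a proper lift with GMP, give $\mathcal M$ a smooth Riemannian metric, and let $f$ be analytic and superlinear. For almost every $a$, the gradient flow of $g_a$ converges from almost every initial point to a preimage of a local minimum of $f_a$ on $\mathcal V$.*

*Proof.* Every trajectory stays in a compact set, so it converges by Łojasiewicz's theorem. The initial points whose limit has a negative Hessian eigenvalue form a null set [14, Thm. 4 and Remark 8]. All other limits are 2-critical. □

## 2.2 Lifts for varieties with conical singularities

**Definition 2.** A closed subset $\mathcal V$ of an analytic manifold is *conical* if each $x\in\mathcal V$ is the center of an analytic chart in which $\mathcal V$ agrees with a closed set $C$ satisfying $tC\subset C$ for all $t\in\mathbb R$.

Matrices of rank at most $k$ form a conical set. Indeed, near a matrix of rank $s$, choose an invertible $s\times s$ block and use its Schur complement as a coordinate. The variety becomes a linear space times the cone of smaller matrices of rank at most $k-s$. The same argument applies to symmetric and skew-symmetric matrices.

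Other examples are nodal curves, cones over smooth projective varieties, and finite unions of subspaces, such as the sparse vectors. Products of conical sets are conical.

**Theorem 2.6.** *Every conical set $\mathcal V\subset\mathbb R^N$ has a proper lift with GMP. It is obtained by at most $N$ blow-ups whose centers are determined by the tangent cones, and it is a diffeomorphism over the smooth locus. For every cost and almost every tilt, it maps the 2-critical points bijectively onto the local minima, and the Hessian is positive definite at each 2-critical point.*

*Proof.* We work with conical subsets of any analytic manifold of dimension $N$.

*Local structure.* Let $L_x$ be the largest subspace with $T_x\mathcal V+L_x=T_x\mathcal V$, and put $e(x)=\dim L_x$. In a chart as in Definition 2 we have $T_x\mathcal V=C$. Thus $C=L\times C'$, where $L=L_x$ and $C'=C\cap L^\perp$. The point $x$ is singular exactly when $C'\ne\{0\}$.

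Along $L\times\{0\}$, the germ of $\mathcal V$ is constant up to translation. At a point $(l,\omega_0)$ with $\omega_0\ne0$, choose an affine hyperplane $H\subset L^\perp$ through $\omega_0$ that misses the origin. The map

$$(l,t,\omega)\mapsto(l,t\omega),\qquad\omega\in H, \tag{2.2}$$

identifies $\mathcal V$ near that point with $L\times\mathbb R\times(C'\cap H)$. Hence $e\ge\dim L+1$ there.

It follows that the sets $Z_j=\{x\text{ singular}:e(x)=j\}$ are analytic submanifolds, given locally by $L\times\{0\}$. If $s$ is the least index with $Z_s\ne\emptyset$, then $Z_s$ is closed.

*Construction.* Let $\sigma$ be the real projective blow-up of the ambient manifold along $Z_s$. It is proper, and it is a diffeomorphism over the complement of $Z_s$. Let $\mathcal V'$ be the closure of $\sigma^{-1}(\mathcal V\setminus Z_s)$.

Over $Z_s$, the map $\sigma$ has the local form (2.2), now with $t$ near zero. Since $C'$ is invariant under scalings of both signs, in these coordinates

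$$\mathcal V'=L\times\mathbb R\times(C'\cap H). \tag{2.3}$$

A germ of (2.3) at $t=0$ is a translate of a germ at small $t\ne0$, which is isomorphic to a germ of $\mathcal V$. Thus $\mathcal V'$ is conical, and $e\ge s+1$ at all its singular points. Also $\sigma(\mathcal V')=\mathcal V$, because $C'\ne\{0\}$.

Singular points have $e<N$. After at most $N$ steps we therefore reach an analytic manifold $\mathcal M$ and a proper surjection $\varphi\colon\mathcal M\to\mathcal V$ that is a diffeomorphism over the smooth locus.

*Verification of (2.1).* We show that $\operatorname{im}D\varphi(y)\not\subset T_{\varphi(y)}Z_j$ whenever $\varphi(y)\in Z_j$, by induction on the number of steps. Write $\varphi=\sigma\circ\varphi'$, where $\varphi'$ is the map constructed for $\mathcal V'$. For $j>s$, the claim follows from the claim for $\varphi'$, since $\sigma$ is a diffeomorphism over a neighborhood of $Z_j$.

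Let $j=s$. Near $\varphi'(y)$, the set (2.3) is a product with a $t$-interval. Singularity and the value of $e$ are invariant under translation in $t$, so the next center is also such a product. The next blow-up and transformed set are then products too, and this persists through all later steps. Consequently $\partial_t\in\operatorname{im}D\varphi'(y)$. By (2.2), $D\sigma$ sends $\partial_t$ to $(0,\omega)$, which is not tangent to $Z_s=L\times\{0\}$.

Cor. 2.3 now applies. The last assertion follows because $\varphi$ is a diffeomorphism over the smooth locus. □

## 2.3 Lifts for tree tensor formats

For tensors we can verify (2.1) directly on explicit lifts. Fix a rooted tree with a Euclidean space $E_t$ of dimension $n_t\ge1$ at each node. Assign a rank $k_t\ge1$ to the edge from each non-root node $t$ to its parent. For $X\in\bigotimes_tE_t$, let $X_{(t)}$ be the flattening whose rows are indexed by the subtree at $t$. Define

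$$\mathcal V=\{X:\operatorname{rank}X_{(t)}\le k_t\text{ for all non-root }t\}.$$

A single edge gives bounded-rank matrices, a path gives tensor trains, and a star with $E_{\rm root}=\mathbb R$ gives the Tucker format.

We assume that at each node $p$, the rank of each incident edge is at most $n_p$ times the product of the other incident ranks. The flattening ranks of every tensor obey these inequalities, so the $k_t$ can be lowered to achieve them without changing $\mathcal V$.

Starting from the leaves, choose for each non-root $t$ a subspace

$$U_t\subset V_t:=E_t\otimes\bigotimes_{s\text{ child of }t}U_s,\qquad\dim U_t=k_t.$$

The families $U=(U_t)$ form a compact manifold $\mathcal B$, which is a tower of Grassmann bundles. Define $V_{\rm root}$ by the same formula, and set

$$\mathcal M=\{(U,X):U\in\mathcal B,\ X\in V_{\rm root}\},\qquad\varphi(U,X)=X. \tag{2.4}$$

This map is proper and its image lies in $\mathcal V$. Conversely, the column spaces of the flattenings of any $X\in\mathcal V$ are nested in the above way. They can be enlarged to dimensions $k_t$, starting from the leaves. Hence (2.4) is a lift.

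**Theorem 2.7.** *The lift (2.4) has GMP. For every cost and almost every tilt, each 2-critical point has $\operatorname{rank}X_{(t)}=k_t$ for all non-root $t$, and has positive definite Hessian.*

*Proof.* If all ranks equal $k_t$, then $U_t$ is the leading left singular subspace of $X_{(t)}$ of dimension $k_t$. This subspace depends analytically on $X$ in an ambient neighborhood. Thus $\varphi$ is a diffeomorphism onto an open subset of $\mathcal V$ near $(U,X)$, and the point is regular.

Otherwise, choose a node $t$ closest to the root with $\rho:=\operatorname{rank}X_{(t)}<k_t$. Let $p$ be its parent. If $p$ is the root, put $R_p=\mathbb R$. If not, let $R_p$ be the row space of $X_{(p)}$, which has dimension $k_p$. We claim that

$$V_p\otimes R_p\subset\operatorname{im}D\varphi(U,X).$$

At the root, this follows by varying $X$. For other $p$, let $T\in\mathrm{GL}(V_p)$. Apply $T$ to $U_p$, and apply $T\otimes I$ to $X$ and to the subspaces at the ancestors of $p$. The result lies in $\mathcal M$. Differentiating at $T=I$ proves the claim.

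Write $V_p\otimes R_p=U_t\otimes V'$. Our assumption on the ranks gives $\dim V'\ge k_t>\rho$. We can therefore choose nonzero $u\in U_t$ and $v\in V'$ orthogonal to the column space and row space of $X_{(t)}$, respectively. Then $u\otimes v$ lies in $\operatorname{im}D\varphi$ and is normal to the manifold $\{X':\operatorname{rank}X'_{(t)}=\rho\}$. This is (2.1). □

The usual parametrization by orthonormal cores and a free root core maps onto (2.4) by a submersion. Submersions preserve 2-criticality, so it has GMP as well.

### 2.3.1 First order critical points for matrices

For matrices, even the first order obstruction of [10, Cor. 2.7] is confined to exceptional tilts.

**Proposition 2.8.** *Let $k<n\le m$. Lift the $m\times n$ matrices of rank at most $k$ to the pairs $(U,X)$ with $U\subset\mathbb R^n$ of dimension $k$ and $\operatorname{row}(X)\subset U$. For every cost and almost every tilt, the lift maps its 1-critical points bijectively onto the 1-critical points on the variety. All these points have rank $k$ and are nondegenerate, and the bijection preserves Morse indices.*

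*Proof.* Let $(U,X)$ be 1-critical with $\operatorname{rank}X=\rho<k$, and put $w=\nabla f_a(X)$. The lift is equivariant under $\mathrm{GL}(m)\times\mathrm{GL}(n)$, so $w$ is normal to the manifold of rank $\rho$ matrices. This normal space consists of all linear maps from $\operatorname{row}(X)^\perp$ to $\operatorname{col}(X)^\perp$. Since $n\le m$, almost all such maps are injective.

Varying $X$ with $U$ fixed shows that $w$ vanishes on $U\cap\operatorname{row}(X)^\perp\ne\{0\}$. Hence $(X,w)$ lies in a negligible set, which Lemma 1.1 excludes. Finally, preimages of 1-critical points are 1-critical, and the lift is a diffeomorphism over the matrices of rank $k$. Nondegeneracy follows from Lemma 1.1. □

### 2.3.2 Compactification

Following [4] and the question in [10, Chap. 4], eliminate the linear variable in (2.4) by setting

$$\bar g_a(U)=\min_{X\in V_{\rm root}(U)}f_a(X),\qquad U\in\mathcal B.$$

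**Corollary 2.9.** *Let $f$ be a superlinear cost. For almost every $a$, if $U$ is a local minimum of $\bar g_a$, then every minimizer $X\in V_{\rm root}(U)$ is a nondegenerate local minimum of $f_a$ on $\mathcal V$. If $f$ is also convex, this gives a bijection between the two sets of local minima.*

*Proof.* The pair $(U,X)$ is a local minimum of $g_a$, so Thm. 2.7 applies.

Conversely, let $f$ be convex and let $X$ be a local minimum on $\mathcal V$. By Thm. 2.7, it is strict and determines $U$. By convexity it is the unique minimizer in $V_{\rm root}(U)$. As $U'\to U$, the minimizers in $V_{\rm root}(U')$ remain bounded and can accumulate only at $X$. Thus $\bar g_a(U')\ge f_a(X)=\bar g_a(U)$ for $U'$ near $U$. □

## 2.4 The CP factorization

Consider tensors in $\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}$, with $d\ge3$ and all $n_i\ge2$. The set $\mathcal V$ of tensors of rank at most $r$ is the image of

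$$\varphi=\sum_{i=1}^rp_i\otimes q_i\otimes c_i,\qquad c_i=c_{i3}\otimes\cdots\otimes c_{id},$$

where the factor vectors are unconstrained. The set $\mathcal V$ need not be closed. The origin of the parameter space is 2-critical for every cost, so zero terms must be treated as exceptions. In the following range they are the only exceptions.

**Theorem 2.10.** *Let $r\le\min(n_1,n_2)$. For every cost and almost every tilt, each 2-critical point with no zero term maps to a nondegenerate local minimum on $\mathcal V$. At such a point the $p_i$ are linearly independent, the $q_i$ are linearly independent, and no two $c_i$ are parallel.*

*Proof.* Let $y$ be 2-critical with no zero term, and put $X=\varphi(y)$ and $w=\nabla f_a(X)$. Let $\rho_1$ and $\rho_2$ be the ranks of the flattenings $X_{(1)}$ and $X_{(2)}$ along the first two modes. Each step below discards a null set of tilts.

*Step 1: the row spaces.* The row space of $X_{(1)}$ lies in the span of the $q_i\otimes c_i$. We claim that the two are equal. This is clear if $\rho_1=r$. Otherwise, choose $u\ne0$ orthogonal to the column space. By Cor. 2.2, the vector $u\otimes q_i\otimes c_i\in\operatorname{im}D\varphi(y)$ is tangent to

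$$Z=\{X':\operatorname{rank}X'_{(1)}=\rho_1\}.$$

This forces $q_i\otimes c_i$ into the row space, proving the claim. Since all $c_i$ are nonzero,

$$\rho_1=\dim\operatorname{span}\{q_i\otimes c_i\}\ge\dim\operatorname{span}\{q_i\}\ge\rho_2.$$

By symmetry $\rho_2\ge\rho_1$, so these numbers have a common value $\rho$. After renumbering, $q_1,\dots,q_\rho$ are independent and the $q_i\otimes c_i$ with $i\le\rho$ form a basis of the row space.

*Step 2: $\rho=r$.* Suppose $\rho<r$. Expanding $q_{\rho+1}\otimes c_{\rho+1}$ in this basis gives a relation $\sum_i\alpha_iq_i\otimes c_i=0$ with $\alpha_l\ne0$ for some $l\le\rho$. For any $u$, the map $\varphi$ is constant along the line $p_i\mapsto p_i+t\alpha_iu$. Apply Eq. (1.2) to this direction and to an arbitrary variation $v$ of $q_l$. We obtain

$$\langle w,u\otimes v\otimes c_l\rangle=0\quad\text{for all }u,v. \tag{2.5}$$

Every nonzero product $q\otimes c$ in the row space has $c$ parallel to one of $c_1,\dots,c_\rho$, because $q_1,\dots,q_\rho$ are independent. Thus $X$ determines finitely many possibilities for the line $\mathbb Rc_l$.

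Cover $\varphi^{-1}(Z)$ by pieces, and let $S\subset Z$ be the image of a piece through $y$. Then $w\in N_XS$. Choose nonzero $u\perp\operatorname{col}X_{(1)}$ and $v\perp q_1,\dots,q_\rho$. The tensor $u\otimes v\otimes c_l$ lies in $N_XZ\subset N_XS$, so (2.5) defines a proper subspace of $N_XS$.

Hence $w$ lies in one of finitely many proper subspaces of $N_XS$ determined by $X$. The conditions just imposed on the row space and on $w$ are semialgebraic, so they define a Borel subset of $NS$, which is negligible. Lemma 1.1 excludes it. Therefore $\rho=r$, and both families $(p_i)$ and $(q_i)$ are independent.

*Step 3: no two $c_i$ are parallel.* Choose dual families $(p_i^*)$ and $(q_i^*)$. Contracting $D\varphi(y)\dot y$ with $p_i^*\otimes q_j^*$ gives

$$p_i^*(\dot p_j)\,c_j+q_j^*(\dot q_i)\,c_i+\delta_{ij}\dot c_i. \tag{2.6}$$

In particular, $D\varphi(y)\dot y$ determines each $\dot c_i$ modulo $c_i$.

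Let $Y$ be the submanifold on which all factors are nonzero and $c_2=\kappa c_1$ for some $\kappa$. Its tangent vectors satisfy $\dot c_2\equiv\kappa\dot c_1$ modulo $c_1$. Suppose $y\in Y$. Varying $c_{13}$ alone, in a direction not parallel to it, gives a vector of $\operatorname{im}D\varphi(y)$ outside $D\varphi(y)[T_yY]$. Thm. 2.1 excludes this. The other pairs of indices are treated in the same way.

*Step 4: regularity.* Suppose $D\varphi(y)\dot y=0$. By (2.6) and Step 3, each $\dot c_i$ is a multiple of $c_i$, and $p_i^*(\dot p_j)=q_j^*(\dot q_i)=0$ for $i\ne j$. Contracting with $u\otimes q_j^*$, where $u$ is orthogonal to all $p_i$, shows that $\dot p_j\in\operatorname{span}\{p_i\}$. Hence $\dot p_j$ is a multiple of $p_j$, and likewise $\dot q_j$ is a multiple of $q_j$.

The $r$ terms are independent, so the variation of each term is zero. The kernel thus consists only of the $r(d-1)$ rescaling directions, which are present at every point with nonzero terms. Therefore $D\varphi(y)$ has the maximal rank, namely $\dim\mathcal V$.

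Outside a semialgebraic subset of smaller dimension, $\mathcal V$ is locally an analytic manifold of dimension $\dim\mathcal V$. Cor. 2.2, applied to the strata of that subset, shows that $X$ is not in it. Hence $y$ is regular, and Lemma 1.1 finishes the proof. □

# Chapter 3. Optimizing on approximate lifts

Prop. 1.4 rules out a version of Thm. 2.6 for all varieties. In this chapter we allow the image of the lift to be slightly larger than the variety. No restriction on the type of singularities is then needed.

## 3.1 Construction

Let $\mathcal V\subset\mathbb R^N$ be nonempty, closed and semialgebraic, with empty interior. Put $d(p)=\frac12\operatorname{dist}(p,\mathcal V)^2$. Let $\chi$ be a smooth probability density that is positive on the open unit ball and zero elsewhere. Set $\delta_j=j^{-2}$ and

$$\rho_j(p)=\int d(p+\delta_j\xi)\chi(\xi)\,d\xi.$$

By Sard's theorem, we can choose $\epsilon_j\in[1/j,2/j]$ so that $\epsilon_j^2/2$ is a regular value of $\rho_j$. Define

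$$\mathcal M_j=\{(p,t)\in\mathbb R^N\times\mathbb R:\rho_j(p)+t^2=\epsilon_j^2/2\},\qquad\varphi_j(p,t)=p.$$

Each $\mathcal M_j$ is a $C^\infty$ hypersurface, and $\varphi_j$ is proper. Its image contains $\mathcal V$ and lies within distance $\epsilon_j+\delta_j$ of $\mathcal V$. The construction does not involve the cost.

## 3.2 Analysis of critical points

**Theorem 3.1.** *For every cost $f$ and almost every $a$, the following hold.*

1. *If $y_j\in\mathcal M_j$ are 2-critical for $f_a\circ\varphi_j$ and $\varphi_j(y_j)\to x$ along a subsequence, then $x$ is a local minimum of $f_a$ on $\mathcal V$.*
2. *Every local minimum of $f_a$ on $\mathcal V$ is the limit of such a sequence, defined for all large $j$.*

*Proof.* Choose $a$ so that Lemma 1.1 applies to all strata, to the exceptional set of Lemma 1.3, and to the negligible set $\mathcal V\times\{0\}$.

We prove (1) in three steps. Write $y_j=(p_j,t_j)$, $\epsilon=\epsilon_j$ and $\delta=\delta_j$. We have $x\in\mathcal V$ and $w:=\nabla f_a(x)\ne0$. Put $\nu=-w/\|w\|$.

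For large $j$, the Lagrange multiplier $\lambda_j$ at $y_j$ is nonzero, so $t_j=0$. The second order condition in the $t$-direction gives $\lambda_j>0$. The remaining conditions are

$$\nabla f_a(p_j)+\lambda_j\nabla\rho_j(p_j)=0,\qquad\nabla^2f(p_j)+\lambda_j\nabla^2\rho_j(p_j)\succeq0\ \text{ on }\nabla\rho_j(p_j)^\perp. \tag{3.1}$$

Since $\rho_j(p_j)=\epsilon^2/2$, we have $\operatorname{dist}(p_j,\mathcal V)=\epsilon+O(\delta)$. Thus $\|\nabla\rho_j(p_j)\|=O(\epsilon)$ and $1/\lambda_j=O(\epsilon)$. The direction of $\nabla\rho_j(p_j)$ tends to $\nu$.

*Step 1: $(x,w)\in\overline P$.* On the ball of radius two, define

$$q_j(\xi)=\frac{d(p_j+\delta\xi)-d(p_j)}{\epsilon\delta}.$$

The function $d(p)-\frac12\|p\|^2$ is an infimum of affine functions, so $q_j(\xi)-\frac{\delta}{2\epsilon}\|\xi\|^2$ is concave. Wherever $d$ is differentiable, $\nabla d(p)=p-z$, with $z$ the nearest point of $\mathcal V$. Hence $\|\nabla q_j\|=1+O(\delta/\epsilon)$ almost everywhere.

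After passing to a subsequence, $q_j$ converges uniformly to a concave function $q$. By concavity, $\nabla q_j\to\nabla q$ almost everywhere, and so $\|\nabla q\|=1$ almost everywhere. We also have

$$\int\chi\,\nabla q_j=\frac{\nabla\rho_j(p_j)}{\epsilon},\qquad\int q_j\,\partial_\tau^2\chi=\frac\delta\epsilon\nabla^2\rho_j(p_j)[\tau,\tau].$$

Passing to the limit with (3.1), we find that $\int\chi\nabla q=\kappa\nu$ for some $\kappa\ge0$, and that $\int q\,\partial_\tau^2\chi\ge0$ for all $\tau\perp\nu$.

The distributional Hessian of $q$ is a negative semidefinite matrix of measures. Since $\chi>0$ on the open unit ball, we get $D^2q[\tau,\tau]=0$ there, and hence $D^2q[\tau,\cdot]=0$. Thus $\partial_\tau q$ is constant on that ball. The constant is $\kappa\langle\nu,\tau\rangle=0$.

It follows that $\nabla q=\pm\nu$ almost everywhere on the unit ball. Because $\kappa\ge0$, the sign is positive on a set of positive measure. We can therefore find $p_j'$ within distance $\delta$ of $p_j$, with nearest points $z_j\in\mathcal V$, such that

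$$(p_j'-z_j)/\epsilon\to\nu.$$

The pairs $(z_j,\|w\|(z_j-p_j')/\epsilon)$ lie in $P$ and converge to $(x,w)$. Lemma 1.3 now applies. With $S$ the stratum of $x$, it gives (1.3), and it shows that $z_j\in S$ for large $j$.

*Step 2: near $p_j$, only $S$ matters.* Let $\|p-p_j\|\le2\delta$, and let $z$ be a nearest point of $\mathcal V$ to $p$. Then

$$\|z-p\|^2-\|\pi(z)-p\|^2\ge2\langle z_j-p,z-\pi(z)\rangle+2\langle\pi(z)-z_j,z-\pi(z)\rangle.$$

We have $z_j-p=\epsilon(w/\|w\|+o(1))$. By (1.3), the first term on the right is at least $c'\epsilon\|z-\pi(z)\|$ for some fixed $c'>0$. The points $\pi(z)$ and $z_j$ lie in $S$ at distance $O(\epsilon)$, and $z-\pi(z)$ is normal to $S$ at $\pi(z)$. The second term is therefore $O(\epsilon^2)\|z-\pi(z)\|$.

The left side is nonpositive, so $z\in S$ for large $j$. Thus $d$ agrees on $B(p_j,2\delta)$ with $d_S(p)=\frac12\|p-\pi(p)\|^2$, which is smooth near $x$. Consequently, the first two derivatives of $\rho_j-d_S$ at $p_j$ are $O(\delta)=O(\epsilon^2)$.

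*Step 3: the second order condition.* Put $m_j=p_j-\pi(p_j)=\nabla d_S(p_j)$. By Step 2 and (3.1), $\lambda_j=O(1/\epsilon)$ and $\lambda_jm_j\to-w$.

Given $\tau\in T_xS$, choose $\tau_j\in T_{\pi(p_j)}S$ converging to $\tau$. Let $\mathrm{II}$ be the second fundamental form of $S$, and let $A_m$ be its shape operator in the normal direction $m$. On the tangent space, $\nabla^2d_S(p_j)=I-(I-A_{m_j})^{-1}$. Hence

$$\nabla^2d_S(p_j)\tau_j=O(\epsilon),\qquad\nabla^2d_S(p_j)[\tau_j,\tau_j]=-\langle m_j,\mathrm{II}(\tau_j,\tau_j)\rangle+O(\epsilon^2).$$

Since $\tau_j\perp m_j$, there is $\tau_j'=\tau_j+O(\epsilon)$ orthogonal to $\nabla\rho_j(p_j)$. The preceding estimates give

$$\nabla^2\rho_j(p_j)[\tau_j',\tau_j']=-\langle m_j,\mathrm{II}(\tau_j,\tau_j)\rangle+O(\epsilon^2).$$

Inserting $\tau_j'$ in (3.1) and taking limits, we obtain

$$\nabla^2f(x)[\tau,\tau]+\langle w,\mathrm{II}(\tau,\tau)\rangle\ge0.$$

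The left side is the Hessian of $f_a|_S$ at its critical point $x$. It is nondegenerate by the choice of $a$. Thus $x$ is a strict local minimum on $S$, and by (1.3) also on $\mathcal V$. This proves (1).

For (2), let $x$ be a local minimum on $\mathcal V$. It is strict by Lemmas 1.1 and 1.3. Choose $r>0$ so that $x$ is the unique minimizer on $\mathcal V\cap\bar B(x,r)$. Let $p_j$ minimize $f_a$ on $\varphi_j(\mathcal M_j)\cap\bar B(x,r)$. Then $f_a(p_j)\le f_a(x)$, and all accumulation points of $(p_j)$ lie in $\mathcal V$. Hence $p_j\to x$. For large $j$, the preimages of $p_j$ are local minima on $\mathcal M_j$, so they are 2-critical. □

Thm. 3.1 is an existence result. Evaluating $\rho_j$ requires the distance to $\mathcal V$, which can be hard to compute.

# Chapter 4. Conclusions and future directions

For every $C^2$ cost and almost every tilt, we found the following.

- Conical varieties and tree tensor varieties have proper lifts whose 2-critical points are exactly the preimages of local minima (Thms. 2.6 and 2.7). For the CP factorization with $r\le\min(n_1,n_2)$, the only false 2-critical points have a zero term (Thm. 2.10).
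- For bounded-rank matrices, a suitable lift matches all first order critical points (Prop. 2.8).
- Some varieties have no exact lift with GMP (Prop. 1.4). Every closed semialgebraic set with empty interior has approximate lifts that match its local minima in the limit (Thm. 3.1).

Several questions remain open.

- Exactly which varieties have a proper lift with GMP? Thm. 2.4 characterizes the lifts, but for varieties we have only a sufficient condition and a counterexample.
- How does the distance from approximate 2-critical points to the singular locus depend on the size of a random tilt? Inverse polynomial bounds would turn Thm. 2.7 into a smoothed complexity guarantee.
- Does Thm. 2.10 extend to ranks larger than the mode sizes?
- When do local minima of the tilted costs approach 1-critical points of the original cost as the tilt tends to zero?
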